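\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\vio}[1]{\ensuremath{\widehat{#1}}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\proof}{\noindent\textit{Proof.}~}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{$L_0$ Isotonic Regression in Almost Linear Time on Minor-Free Dags}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent \textbf{Abstract:~}
$L_0$ (Hamming distance) isotonic regression reduces to one maximum flow on a violator dag.
Flows now take almost linear time, but the standard construction of the violator dag is quadratic even for planar dags.
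We give a randomized algorithm which, for any function on an $n$-vertex dag with no $K_h$ minor, builds a violator dag with $\tilde{O}(h^2 n)$ edges in $\tilde{O}(h^5 n)$ time, with high probability.
For integer weights in $[0,U]$ an exact $L_0$ regression then takes $h^5 n^{1+o(1)} \log U$ time.
The main step is a near-linear time construction of polylogarithmic reachability labels, extending Thorup's theorem for planar digraphs to every fixed excluded minor.
It uses no embedding, separator or structure theorem.
The bounds depend only on a directed form of minor density, and for classes of dags closed under taking subgraphs and attaching leaves this gives a characterization: violator dags of size $n^{1+o(1)}$ always exist iff the density is $n^{o(1)}$.
For unrestricted dags with $m$ edges, $n \leq m \leq n^{2-\eta}$ and $\eta>0$ fixed, the worst-case size of the smallest violator dag is $\Theta(n\sqrt{m/\log m})$.
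\bigskip

\section{Introduction}

Suppose sensors are placed throughout a drainage network and measure a quantity that cannot decrease downstream.
Most readings are right, but a broken sensor can report anything.
One would like to discard as few readings as possible so that the rest are consistent.
The size of a discrepancy is irrelevant here, only the fact that there is one.
Networks of this kind are sparse and close to planar, though crossing pipes and shared facilities keep them from being exactly so.

Formally, let $G=(V,E)$ be a dag with $n \geq 2$ vertices and $m$ edges, and write $u \preceq v$ if there is a directed path, possibly with no edges, from $u$ to $v$.
A function $g$ from $V$ to a linearly ordered set is \textit{isotonic} if $u \preceq v$ implies $g(u) \leq g(v)$.
Given a function $f$ and nonnegative weights $w$, an $L_0$ \textit{isotonic regression} of $f$ is an isotonic $g$ minimizing
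$$\sum_{v \in V} w(v) \cdot \mathbf{1}(f(v) \neq g(v)).$$
The problem also goes by the name of monotone relabeling, and the minimum is the distance to monotonicity.

The standard exact method~\cite{Feelders,Rademaker} builds a \textit{violator dag}, representing the pairs on which $f$ is out of order, and solves a flow problem on it.
Stout~\cite{Stout} analyzed these two parts separately and observed that, with modern flow algorithms~\cite{CKLPPS}, the first is the bottleneck.
Transitive closure takes $O(\min\{nm,n^\omega\})$ time, where $\omega$ is the matrix multiplication exponent, and can produce $\Theta(n^2)$ edges.
For points in a fixed number of dimensions he avoided this by adding Steiner vertices~\cite{StoutMulti,Stout}, but his bound for planar dags is quadratic.
In contrast, for $1 \leq p < \infty$ flows on $G$ itself give $L_p$ regressions to high accuracy in almost linear time~\cite{CKLPPS}.
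This raises the question of which dags have small violator dags, and whether they can be found quickly.

We answer it in terms of a parameter $\delta(G)$, the largest density of a certain kind of directed bipartite minor.
It is at most 2 for planar dags and is $O(h\sqrt{\log h})$ when the underlying undirected graph has no $K_h$ minor.
With high probability our algorithm builds a violator dag with $\tilde{O}(\delta^2 n)$ edges in $\tilde{O}(\delta^5 n)$ time.
Conversely, if $\delta>1$ then some subgraph of $G$, with at most $n$ leaves attached, has a function requiring $\Omega(\delta n/\log n)$ edges.

The algorithm works by computing short reachability labels.
For planar digraphs Thorup~\cite{Thorup} found labels with $O(\log n)$ entries in $O(n \log n)$ time, using separators made of directed paths.
The planar case of our regression bound can be obtained from his theorem and Lemma~\ref{lem:convert} below.
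For general excluded minors, vertex separators~\cite{AST} give labels with about $\sqrt{n}$ entries, and VC-dimension methods give subquadratic distance oracles~\cite{KZ,LW}.
Abraham and Gavoille~\cite{AG} obtained path separators for undirected minor-free graphs from the Robertson--Seymour structure theorem.
Our labels, and the pruned searches which compute them, are the pruned path labeling of Yano, Akiba, Iwata and Yoshida~\cite{Yano}, who also discussed its connection to graph minor theory.
What is new is a random rule for choosing the paths, and its analysis.
We know of no earlier near-linear time construction of reachability labels for general excluded minors, nor of labels whose size is polynomial in $h$ and $\log n$.

Section~\ref{sec:background} defines violator dags and $\delta$.
Section~\ref{sec:L0} derives the regression algorithm from the labels, and Section~\ref{sec:labels} constructs the labels.
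Section~\ref{sec:lower} gives the converse and treats arbitrary dags.
Section~\ref{sec:final} compares the results with the earlier bounds.

\section{Background} \label{sec:background}

Vertices $u,v$ form a \textit{violating pair} if $u \preceq v$ and $f(u) > f(v)$.
This relation is a strict partial order.
As in~\cite{Stout}, a \textit{violator dag} is a dag $\vio{G}$ whose vertices include $V$ and in which, for distinct $u,v \in V$, there is a path from $u$ to $v$ exactly when $u,v$ is a violating pair.
Its other vertices are \textit{Steiner vertices}.
By transitivity, to show that a digraph is a violator dag it suffices to check two things: the Steiner vertices induce an acyclic graph, and the pairs in $V$ joined by a path with only Steiner vertices inside are exactly the violating pairs.

Call $S \subseteq V$ a \textit{source set} if one of its vertices can reach all of the others by paths inside $S$.
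Call it a \textit{sink set} if one of its vertices can be reached from all of the others by paths inside $S$.
A collection of disjoint sets, each designated as a source set or a sink set, defines a bipartite graph in which source set $S$ is adjacent to sink set $T$ if $G$ has an edge from $S$ to $T$.
We call this graph a \textit{one-way minor} of $G$.
It is a restricted form of the directed minors studied by Kreutzer and Tazari~\cite{KT}.
Let $\delta=\delta(G)$ be the least number $\geq 1$ such that, for all $k$, every one-way minor with $k$ vertices has at most $\delta k$ edges.
It has the following properties.
\begin{itemize}
\item A one-way minor is a bipartite minor of the underlying undirected graph.
Hence $\delta \leq 2$ if that graph is planar, and $\delta = O(h\sqrt{\log h})$ if it has no $K_h$ minor, by the theorem of Kostochka and Thomason~\cite{Kostochka,Thomason}.

\item $m \leq 4\delta n$.
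If each single vertex is randomly designated a source set or a sink set then the resulting minor has $m/4$ edges in expectation.

\item $\delta$ is unchanged by reversing all edges.

\item $\delta$ is unchanged by \textit{attaching a leaf}, i.e., adding a new vertex with one edge to or from an old one.
If the leaf is a set by itself then it has degree at most 1 in the minor.
If it is in a larger set then so is its neighbor, and the leaf can be removed without changing the minor.
\end{itemize}

We assume that function values can be compared in unit time and that the weights are integers in $[0,U]$, $U \geq 2$.
We write $\mathcal{F}(M,C)$ for the time to find a maximum flow in a network of size $O(M)$ whose finite capacities are integers of size $O(C)$.
It is known that $\mathcal{F}(M,C) \leq M^{1+o(1)}\log C$~\cite{CKLPPS}, even deterministically~\cite{Det}.
The notation $\tilde{O}$ hides powers of $\log n$, $\lg$ is the base 2 logarithm, and ``with high probability'' means with probability at least $1-2n^{-6}$.
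The output of our algorithms is always correct; only its size and the running time are random.

\section{$L_0$ Isotonic Regression} \label{sec:L0}

An isotonic function can agree with $f$ on a set $A \subseteq V$ iff $A$ contains no violating pair.
Necessity is clear.
For sufficiency, let $g(v)$ be the largest $f(u)$ with $u \in A$ and $u \preceq v$, or $\min f$ if there is no such $u$.
This can be computed in one pass over $G$ in topological order.
Thus an $L_0$ regression is obtained from a maximum weight antichain of a violator dag, where Steiner vertices have weight 0.
If the violator dag has size $M$ then such an antichain can be found in $O(\mathcal{F}(M,nU))$ time, see~\cite{Mohring} and~\cite[Sec.~3]{Stout}.

We build the violator dag from the following description of $\preceq$.
A system of \textit{path labels} consists of some numbered directed paths in $G$ and two lists, $\Out(v)$ and $\In(v)$, at each vertex.
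An \textit{entry} of a list is a pair $(P,i)$, where $P=(p_1,\ldots,p_k)$ is one of the paths and $1 \leq i \leq k$.
It may be in $\Out(v)$ only if $v \preceq p_i$, and in $\In(v)$ only if $p_i \preceq v$.
A list has at most one entry for each path.
The pair $u,v$ is \textit{certified} if
$$(P,i) \in \Out(u), \quad (P,j) \in \In(v), \quad i \leq j$$
for some $P,i,j$.
This implies $u \preceq v$, and the labels are \textit{complete} if every pair with $u \preceq v$ is certified.
Lists are kept in order of path number, so a pair can be tested by merging two lists.

\begin{lemma} \label{lem:convert}
Given complete path labels with $L$ entries in total, and any function $f$, a violator dag of size $O(L \log n)$ can be built in $O(L \log n)$ time.
\end{lemma}

\proof
For a single path $P$ the conditions $i \leq j$ and $f(u)>f(v)$ form a 2-dimensional ordering, and we treat it much as in~\cite{StoutMulti}.
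Sort the $r \leq 2n$ entries of $P$ by index, putting Out entries first in case of ties, and split the sequence in half.
Take the Out entries of the first half and the In entries of the second.
Order them by decreasing $f$ value of their vertices, now putting In entries first in case of ties, and create a directed path of Steiner vertices with one vertex per entry, in this order.
For an Out entry of $u$ add an edge from $u$ to its Steiner vertex, and for an In entry of $v$ add an edge from its Steiner vertex to $v$.
This path leads from $u$ to $v$ iff $f(u)>f(v)$.
Repeat recursively on both halves.
Using merge sort, the size and time are $O(r \log r)$.

An Out entry with index $i$ and an In entry with index $j$ appear on a common Steiner path iff $i \leq j$.
Hence, once this has been done for every $P$, there is a path from $u$ to $v$ with only Steiner vertices inside iff $u,v$ is certified and $f(u)>f(v)$.~$\Box$
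\medskip

The next theorem will be proven in Section~\ref{sec:labels}.

\begin{theorem} \label{thm:labels}
There is a randomized algorithm which computes complete path labels for any dag $G$.
With high probability it takes $O(\delta^4 (n+m) \log^5 n)$ time and gives each vertex $O(\delta^2 \log^3 n)$ entries, where $\delta=\delta(G)$.
The algorithm does not need to be given $\delta$.
\end{theorem}

Together with Lemma~\ref{lem:convert} and the bound $m \leq 4\delta n$ it gives:

\begin{theorem} \label{thm:main}
Given a dag $G$ with $\delta=\delta(G)$ and a function $f$ on $V$, with high probability:
\begin{itemize}
\item[a)] a violator dag of size $O(\delta^2 n \log^4 n)$ is found in $O(\delta^5 n \log^5 n)$ time;
\item[b)] for integer weights in $[0,U]$, an exact $L_0$ isotonic regression is found in time
$$O\!\left(\delta^5 n \log^5 n + \mathcal{F}(\delta^2 n \log^4 n,\, nU)\right) \leq \delta^5 n^{1+o(1)} \log U .$$
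\end{itemize}
In particular, if the underlying graph has no $K_h$ minor then the violator dag has size $\tilde{O}(h^2 n)$, it is found in $\tilde{O}(h^5 n)$ time, and the regression takes $h^5 n^{1+o(1)} \log U$ time.~$\Box$
\end{theorem}

Contracting the strongly connected components of a digraph preserves reachability and creates no new minors, so Theorem~\ref{thm:labels} also has the following consequence.

\begin{corollary}
For a digraph whose underlying graph has no $K_h$ minor, one can assign each vertex a label such that reachability between two vertices is determined by their labels alone, in time linear in the label length.
With high probability the labels have $O(h^2 \log h \log^4 n)$ bits and are found in $\tilde{O}(h^5 n)$ time.~$\Box$
\end{corollary}

\section{Path Labels} \label{sec:labels}

Here we prove Theorem~\ref{thm:labels}.
Paths are added in rounds, and a vertex receives an entry for a new path only if the earlier paths do not already account for its connection to it.
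Each round adds one path, called the spine, together with a random sample of the paths connecting it to such vertices.
The sample forces the connections of later spines to avoid nearly all connections of earlier ones.
If the spines had too many connections in total then these would form a dense one-way minor.

\subsection{Pruned Searches}

This subsection is essentially the method of~\cite{Yano}, with the details needed later.
A vertex is \textit{marked} if it lies on a path that has been added.
For $u \preceq v$ the \textit{interval} $[u,v]$ is $\{z : u \preceq z \preceq v\}$.
An interval is \textit{clear} if it has no marked vertex, and a directed path is \textit{clear} if the interval between its ends is.
We maintain the invariant
\begin{equation} \label{eq:inv}
\mbox{for all } u \preceq v: \quad u,v \mbox{ is certified} \iff [u,v] \mbox{ is not clear.}
\end{equation}
It holds at the start, when there are no paths, and it shows that the labels are complete once every vertex is marked.

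Let $P=(p_1,\ldots,p_k)$ be a clear path.
Define $\Up(P)$ to be the set of $v$ such that, for some $j$, $p_j \preceq v$ and $[p_j,v]$ is clear.
For such a $v$ let $\ell(v)$ be the largest $j$ with $p_j \preceq v$.
Then $[p_{\ell(v)},v]$ is clear, since it is contained in a clear interval.

To compute $\Up(P)$ we use stages $j=k,k-1,\ldots,1$.
Stage $j$ is a graph search from $p_j$ which skips all vertices visited before, in this or an earlier stage.
On visiting $v$ it tests whether $p_j,v$ is certified.
If so, it goes no further from $v$.
If not, it \textit{accepts} $v$, records the edge by which it arrived, and scans the edges leaving $v$.

By~(\ref{eq:inv}) every accepted vertex is in $\Up(P)$.
Conversely, let $v \in \Up(P)$ and $j=\ell(v)$.
Every $z \in [p_j,v]$ has $\ell(z)=j$, so it is not visited before stage $j$, and $[p_j,z]$ is clear.
Hence all of $[p_j,v]$ is accepted in stage $j$.
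The search therefore finds $\Up(P)$ and $\ell$, and the recorded edges form a forest whose roots are the vertices of $P$.
The forest path from $p_{\ell(v)}$ to $v$ is the \textit{upward branch} of $v$.
It is a clear path and meets $P$ only in its first vertex.
Reversing all directions defines $\Down(P)$, the smallest index $e(v)$ with $v \preceq p_{e(v)}$, and the \textit{downward branches}.

To \textit{insert} a collection of clear paths, first carry out the searches for all of them.
Then give each path $P$ a new number, append $(P,\ell(v))$ to $\In(v)$ for $v \in \Up(P)$, append $(P,e(v))$ to $\Out(v)$ for $v \in \Down(P)$, and mark the vertices of $P$.
This preserves~(\ref{eq:inv}).
A certified pair always has a marked vertex in its interval.
If $[u,v]$ was clear and contains the vertex $p_j$ of an inserted path $P$, then $u \in \Down(P)$, $v \in \Up(P)$ and $e(u) \leq j \leq \ell(v)$, so the pair becomes certified.

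\subsection{Choosing the Paths}

Each vertex has an integer \textit{mass} $c(v)$, unrelated to its regression weight.
Initially $c(v)$ is 1 plus the degree of $v$, so the total mass is $N=n+2m$.
Masses are doubled as entries accumulate, in the manner of the reweighting in~\cite{CW}.
This will turn a bound on the total number of entries into a bound for every vertex.

The \textit{cost} of a clear path $P$ is
$$a(P) = \sum_{v \in \Up(P)} c(v) + \sum_{v \in \Down(P)} c(v).$$
Since all of $P$ is accepted, and only edges of accepted vertices are scanned, the two searches from $P$ use $O(a(P))$ tests and other steps.
By stopping as soon as the accepted mass exceeds $b$, one can decide whether $a(P) \leq b$ with $O(b)$ tests and other steps.

A \textit{random branch} of $P$ is the upward branch of $v \in \Up(P)$, or the downward branch of $v \in \Down(P)$, each choice having probability $c(v)/a(P)$.
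A branch $B$ of $P$ is \textit{cheap} if $a(B) \leq 2a(P)$.
Drawing a random branch and deciding whether it is cheap takes $O(a(P))$ tests and other steps.

A \textit{run} of the algorithm has a parameter $d \geq 1$, which is a guess for $\delta$, and uses
$$s = \lceil 2048\, d \ln N \rceil, \qquad \lambda = \lceil 256\, d\, (2s+1) \lg (8N) \rceil .$$
It repeats the round in Figure~\ref{fig:round} until all vertices are marked.
It is abandoned if the total mass ever exceeds $2N$.

\begin{figure}[ht]
\begin{enumerate}
\item Let $Q$ be the path consisting of any one unmarked vertex.
\item Search from $Q$ and draw $s$ independent random branches of $Q$.
If one of them is not cheap, replace $Q$ by that branch and repeat this step.
\item $Q$ is the \textit{spine} of the round.
Draw $s$ new independent random branches of $Q$.
Insert $Q$ and those of the new branches which are cheap.
\item Double the mass of each vertex which has received at least $\lambda$ entries since its mass was last set.
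\end{enumerate}
\caption{One round of the labeling algorithm}
\label{fig:round}
\hrulefill
\end{figure}

A spine is clear when it is chosen, so each round marks a new vertex and there are at most $n$ rounds.
Costs are at most $4N$, and each replacement in step 2 more than doubles the cost of $Q$.
Thus step 2 is executed at most $\lg(8N)$ times per round, and a round whose spine has cost $a$ uses $O(sa)$ tests and other steps.

Let $Q_i$ be the spine of round $i$ and $a_i$ its cost in that round.
For an interval $I$, let $\pi_i(I)$ be the probability that one draw in step 3 of round $i$ is a cheap branch which meets $I$.
This number is determined before the draws in step 3 are made.

\begin{lemma} \label{lem:random}
With probability at least $1-2N^{-6}$, both of the following hold throughout a run:
\begin{itemize}
\item[i)] for every spine, a random branch of it is cheap with probability at least $1/2$;
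\item[ii)] if an interval $I$ is clear at the start of round $j$, then $\sum_{i<j} \pi_i(I) \leq 1/(256d)$.
\end{itemize}
\end{lemma}

\proof
If a random branch of $Q$ is cheap with probability less than $1/2$, then step 2 keeps $Q$ with probability less than $2^{-s}$.
Hence \textit{i}) fails with probability at most $n \lg(8N)\, 2^{-s} \leq N^{-6}$.

Fix an interval $I$.
Let $Y_j = \exp\big(s \sum_{i \leq j} \pi_i(I)\big)$ if $I$ is clear after round $j$, and $Y_j=0$ otherwise.
Keep $Y_j$ constant after the run ends.
Given everything before the draws in step 3 of round $j$, a clear $I$ stays clear with probability at most $(1-\pi_j(I))^s \leq \exp(-s\pi_j(I))$.
So $Y$ is a nonnegative supermartingale with $Y_0=1$, and the probability that it ever reaches $N^8$ is at most $N^{-8}$.
If \textit{ii}) fails for $I$ then $Y$ exceeds $\exp(s/(256d)) \geq N^8$.
There are at most $N^2$ intervals.~$\Box$

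\subsection{The Total Cost of the Spines}

The next lemma is the only place in this section where minors are used.
Its proof samples objects so that few conflicts survive, as in the crossing lemma and the method of Clarkson and Shor~\cite{CS}.
The conversion of nearly disjoint paths into a bipartite minor is similar to one of Biswal, Lee and Rao~\cite{BLR}.

\begin{lemma} \label{lem:spines}
If $d \geq \delta(G)$, then in any run satisfying both parts of Lemma~\ref{lem:random},
$$\sum_i a_i \leq 256\, d\, N \lg(8N).$$
\end{lemma}

\proof
Fix the run.
By \textit{i}), each spine has a direction, upward or downward, in which its cheap branches have probability at least $1/4$.
Classify the rounds by this direction and by the power of two $a$ for which $a \leq a_i < 2a$.
There are at most $2\lg(8N)$ classes, so it suffices to show that a class with $k$ rounds satisfies
\begin{equation} \label{eq:class}
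ka \leq 64\, d N.
\end{equation}
This is immediate if $a < 32d$, since $k \leq n$.
Assume $a \geq 32d$ and, by symmetry, that the direction is upward.
From now on all rounds mentioned belong to this class.

\medskip\noindent\textit{Tokens and lines.}
Form $G^+$ by attaching to each vertex $v$ as many leaves as its mass during the last round of the class, with the edges directed away from $v$.
Call these leaves \textit{tokens}.
There are at most $2N$ of them, and $\delta(G^+) \leq d$.
Masses never decrease, so if $v$ has mass $c$ during round $j$ we can call its first $c$ tokens \textit{active} in that round.

Let $T_j$ be the set of tokens which are active in round $j$ and attached to a vertex of $\Up(Q_j)$ whose upward branch is cheap, all evaluated in that round.
Then $|T_j| \geq a/4$.
For $\tau \in T_j$, the \textit{line} $L_{j\tau}$ is that branch followed by $\tau$.

Let $B_j$ be the set of tokens $\sigma$ having a line $L_{i\sigma}$, $i<j$, which meets $Q_j$.
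Let $B_{j\tau}$ be the set of tokens $\sigma \neq \tau$ having a line $L_{i\sigma}$, $i<j$, which meets $L_{j\tau}$.
The spine $Q_j$ lies in an interval $I$ which is clear at the start of round $j$.
Each line $L_{i\sigma}$ meeting $I$ contributes $1/a_i > 1/(2a)$ to $\pi_i(I)$.
The same reasoning applies to $L_{j\tau}$ without its token.
Therefore \textit{ii}) gives
$$|B_j| \leq \frac{a}{128d}, \qquad |B_{j\tau}| \leq \frac{a}{128d}.$$

\medskip\noindent\textit{Sampling.}
Choose a set $X$ by including each token independently with probability $p = 32d/a$.
This choice is part of the analysis, not of the algorithm.
Call $L_{j\tau}$ \textit{good} if $\tau \in X$ and $X$ is disjoint from $B_j \cup B_{j\tau}$.
For each of the at least $a/8$ tokens in $T_j \setminus B_j$, this has probability at least $p\,(1-pa/(64d)) = p/2$.
So the expected number of good lines is at least $k(a/8)(p/2) = 2dk$.

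We will show that for every $X$ there is a one-way minor of $G^+$ with at most $k+|X|$ vertices and a separate edge for each good line.
Taking expectations then gives $2dk \leq d(k+2Np)$.
Thus $k \leq 2Np$, which is~(\ref{eq:class}).

\medskip\noindent\textit{The minor.}
Discard all lines which are not good, and all spines and tokens which have no good line.
What remains has these properties:
\begin{itemize}
\item[(A)] Lines $L_{i\sigma}$ and $L_{j\tau}$ with $i < j$ and $\sigma \neq \tau$ are disjoint.
Otherwise $\sigma \in X \cap B_{j\tau}$.
\item[(B)] A spine $Q_j$ is disjoint from all other spines and from their lines.
Later spines and lines avoid it because it is marked by then.
Earlier lines avoid it because $X \cap B_j = \emptyset$.
\item[(C)] A line meets its own spine only in its first vertex, and two lines of one spine which have a common vertex coincide up to that vertex.
This is because the branches come from a forest.
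\end{itemize}

Call a vertex \textit{shared} if it is a token or lies on lines of two different spines.
All lines through a shared vertex end at the same token.
For a token this is obvious.
Otherwise two lines through the vertex have different spines, and hence the same token by~(A).
Any further line through it has a spine different from that of one of these two, so it too has this token.

The \textit{tail} of a line is the part from its first shared vertex onward, and its \textit{head} is the part before that.
By~(B) the head contains the first vertex of the line.
Suppose a vertex $y$ in the tail of $L_{j\tau}$ lies on another line $L_{i\sigma}$.
If $i=j$ then $\sigma \neq \tau$, and by~(C) both lines pass through the first shared vertex of $L_{j\tau}$, which is impossible.
So $i \neq j$ and $y$ is shared.
It follows that $\sigma=\tau$ and that $y$ is in the tail of $L_{i\sigma}$.

Let $S_j$ be the union of $Q_j$ and the heads of its lines, and let $R_\tau$ be the union of the tails ending at $\tau$.
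Then $S_j$ is a source set, rooted at the first vertex of $Q_j$, and $R_\tau$ is a sink set, rooted at $\tau$.
The sets $S_j$ are disjoint from each other by~(B) and because heads contain no shared vertices.
By the previous paragraph $R_\tau$ is disjoint from all heads and from every other $R_\sigma$, and by~(B) and~(C) it is disjoint from all spines.
Finally, the edge of $L_{j\tau}$ joining its head to its tail goes from $S_j$ to $R_\tau$.
This is the required minor.~$\Box$

\subsection{Label Size and Time}

Consider any run, with any $d$.
At the start of each round all masses are at most $2N$, so a vertex receives entries while having at most $\lg(4N)$ different masses.
It receives at most $2s+2$ entries per round, and hence fewer than $\lambda+2s+2$ at each mass.
So it has $O(d^2 \log^3 n)$ entries, and each test takes $O(d^2 \log^3 n)$ time.

Now suppose that $d \geq \delta$ and that both parts of Lemma~\ref{lem:random} hold.
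Doubling a mass $c$ adds $c$ to the total mass.
It is preceded by at least $\lambda$ entries made while the vertex had mass $c$, each of which contributed $c$ to the cost of an inserted path.
The paths inserted in round $i$ have total cost at most $(2s+1)a_i$.
By Lemma~\ref{lem:spines}, which applies whether or not the run was abandoned, the total mass at the end is at most
$$N + \frac{2s+1}{\lambda} \sum_i a_i \;\leq\; 2N .$$
Thus the run is not abandoned, and it ends with complete labels.
It uses $O(s \sum_i a_i) = O(d^2 N \log^2 n)$ tests and other steps, for a total time of $O(d^4 N \log^5 n)$.

Since $\delta$ is not known, make runs with $d=1,2,4,\ldots$ until one finishes, also abandoning a run when it exceeds the time bound just derived for its own $d$.
With probability at least $1-2N^{-6}$ this stops no later than the first $d \geq \delta$.
That $d$ is less than $2\delta$, and the times form a geometric series.
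This completes the proof of Theorem~\ref{thm:labels}.~$\Box$

\section{Orderings With Large Violator Dags} \label{sec:lower}

The lower bounds in this section are unconditional and allow any number of Steiner vertices.
They use standard arguments about rectifier networks: counting, and the edge-disjointness argument for Kronecker products~\cite{Find,JS}.

Let $M$ be a relation between a set of \textit{inputs} and a disjoint set of \textit{outputs}.
A digraph containing these as vertices \textit{realizes} $M$ if input $x$ can reach output $y$ exactly when $(x,y) \in M$.
Let $r(M)$ be the fewest edges in such a digraph.

If a relation $H$ has $e$ pairs, and at most $e$ inputs and outputs in total, then some $M \subseteq H$ has
\begin{equation} \label{eq:count}
r(M) \geq e/\lg(10e^2).
\end{equation}
To see this, let $r \leq e$ be the largest value of $r(M)$.
Ignoring extra isolated vertices, each of the $2^e$ subsets is realized by a digraph with at most $r$ edges on $3e$ vertices.
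There are at most $(9e^2+1)^r$ such digraphs.

A dag needs only one copy of a hard relation in order to force many copies into its violator dags.

\begin{lemma} \label{lem:copies}
Suppose a dag realizes $M$.
One can attach $k$ leaves to each input and output, and define $f$, so that every violator dag has at least $k \cdot r(M)$ edges.
\end{lemma}

\proof
For $1 \leq t \leq k$ attach a leaf $x_t \rightarrow x$ to each input $x$, and a leaf $y \rightarrow y_t$ to each output $y$.
Let $f(x_t)=2t+1$ and $f(y_t)=2t$, and let $f$ be 0 elsewhere.
Then $x_t, y_{t'}$ is a violating pair iff $(x,y) \in M$ and $t \geq t'$.
In a violator dag, let $E_t$ be the set of edges lying on a path from some $x_t$ to some $y_t$.
These edges realize a copy of $M$, so $|E_t| \geq r(M)$.
An edge in both $E_t$ and $E_{t'}$, $t<t'$, would give a path from some $x_t$ to some $y_{t'}$.
Hence the sets $E_t$ are disjoint.~$\Box$

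\subsection{Dense One-Way Minors}

Suppose $\delta=\delta(G)>1$, and let $H$ be a one-way minor with $b \leq n$ vertices and $\delta b$ edges.
Choose $M \subseteq H$ satisfying~(\ref{eq:count}).
Keep a spanning out-tree of each source set, a spanning in-tree of each sink set, and one edge of $G$ for each pair in $M$.
With the roots of the trees as inputs and outputs, this subgraph realizes $M$.
Applying Lemma~\ref{lem:copies} with $k = \lfloor n/b \rfloor \geq n/(2b)$ gives:

\begin{theorem} \label{thm:converse}
If $G$ has $n$ vertices and $\delta=\delta(G)>1$, then there is a dag, obtained from a subgraph of $G$ by attaching at most $n$ leaves, and a function on it for which every violator dag has $\Omega(\delta n/\log n)$ edges.~$\Box$
\end{theorem}

For example, for $7 \leq h \leq n$ take a complete bipartite dag with $\lfloor (h-1)/2 \rfloor$ vertices on each side, padded with isolated vertices.
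The resulting dag has no $K_h$ minor and needs $\Omega(hn/\log n)$ edges.
So a polynomial dependence on $h$ in Theorem~\ref{thm:main}\,a) is unavoidable.

Combining Theorems~\ref{thm:main} and~\ref{thm:converse} gives the characterization.

\begin{corollary} \label{cor:char}
For a class of dags closed under taking subgraphs and attaching leaves, the following are equivalent:
\begin{itemize}
\item[a)] every function on every $n$-vertex member has a violator dag with at most $n^{1+o(1)}$ edges;
\item[b)] every $n$-vertex member has $\delta \leq n^{o(1)}$;
\item[c)] for every function on every $n$-vertex member, a violator dag can be built in $n^{1+o(1)}$ time with high probability.
\end{itemize}
The same is true with each factor $n^{o(1)}$ replaced by $\log^{O(1)} n$.~$\Box$
\end{corollary}

\subsection{Arbitrary Dags}

Sparsity alone does not give almost linear violator dags, though it does give subquadratic ones.
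We use a construction of Lupanov~\cite{Lupanov}.
Fix $0<\gamma \leq 1/2$ and consider any relation with $b$ inputs and $b$ outputs.
Divide the outputs into groups of size $\lceil \gamma \lg b \rceil$, the last possibly smaller.
For each subset of each group create a new vertex with edges to its members, and give each input one edge per group, to the appropriate subset.
This realizes the relation with $O(b^{1+\gamma})$ vertices and $O(b^2/\log b)$ edges.

\begin{theorem} \label{thm:arbitrary}
Fix $0<\eta \leq 1$ and let $n \leq m \leq n^{2-\eta}$.
Over all functions on dags with at most $n$ vertices and $m$ edges, the worst-case number of edges in a smallest violator dag is $\Theta\big(n\sqrt{m/\log m}\big)$, where the implied constants depend on $\eta$.
\end{theorem}

\proof
For the upper bound, break ties in $f$ by a topological order, which does not change the violating pairs.
Sort the vertices by $f$ and divide them into $O(n/b)$ consecutive blocks of size at most $b=\lceil \sqrt{m \lg m}\, \rceil$.
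The violating pairs inside a block are represented by Lupanov's construction, with each vertex serving as both input and output, using $O(b^2/\log b)=O(m)$ edges.
For each block also make a Steiner copy of $G$.
Add an edge from each vertex of the block to its copy, and an edge from the copy of each vertex in a lower block back to that vertex.
This represents the violating pairs from the block to lower blocks, again with $O(m)$ edges.
The total is $O(nm/b)$.

For the lower bound let $b = \lfloor \alpha\sqrt{m \lg m} \rfloor$ for a small constant $\alpha$.
By~(\ref{eq:count}) some relation $M$ with $b$ inputs and $b$ outputs has $r(M) = \Omega(b^2/\log b)$.
With $\gamma=\eta/2$, Lupanov's construction realizes it with $o(n)$ vertices and, if $\alpha$ is small enough, at most $m/2$ edges.
Lemma~\ref{lem:copies} with $k=\lfloor n/(4b) \rfloor$ adds at most $n/2$ vertices and edges, and forces $\Omega(nb/\log b)$ edges in every violator dag.~$\Box$

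\section{Final Remarks} \label{sec:final}

\begin{table}[ht]
\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|cc|cc|c|}
\multicolumn{1}{c}{} & \multicolumn{2}{c}{transitive closure~\cite{Stout}} & \multicolumn{2}{c}{here} & \multicolumn{1}{c}{lower bound} \\ \hline
dag & edges & time & edges & time & edges \\ \hline
no $K_h$ minor & $O(n^2)$ & $\tilde{O}(hn^2)$ & $\tilde{O}(h^2 n)$ & $\tilde{O}(h^5 n)$ & $\Omega(hn/\log n)$ \\ \hline
$\delta(G) \leq \delta$ & $O(n^2)$ & $O(\delta n^2)$ & $\tilde{O}(\delta^2 n)$ & $\tilde{O}(\delta^5 n)$ & $\Omega(\delta n/\log n)$ \\ \hline
$n \leq m \leq n^{2-\eta}$ & $O(n^2)$ & $O(\min\{nm,n^\omega\})$ & $O(n\sqrt{m/\log m})$ & not improved & $\Omega(n\sqrt{m/\log m})$ \\ \hline
\end{tabular}
\end{center}
\caption{Size and construction time of violator dags, for $h,\delta \leq n$. In the first two rows the new upper bounds hold with high probability. Lower bounds are for the worst case.}
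\label{tab:compare}
\end{table}

Table~\ref{tab:compare} summarizes the results.
Once the violator dag is known, the regression needs one maximum flow on it, so any further advance in flow algorithms applies directly to Theorem~\ref{thm:main}.
The labels depend only on $G$, and can be reused for different functions and weights on the same dag.

For classes closed under taking subgraphs and attaching leaves, Corollary~\ref{cor:char} determines exactly when a violator dag can be built in almost linear time, and one algorithm handles all such classes.
The lower bounds concern violator dags only.
They do not rule out a fast $L_0$ algorithm of some other kind, and nothing here improves the running time for arbitrary dags.

The labeling algorithm uses only graph searches, list merges and random draws, but we have not tried to optimize its constants or logarithmic factors.
It would be useful to have a deterministic version.
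It is also open where, between $hn$ and $h^2 n$ up to logarithmic factors, the worst-case size of a violator dag lies when there is no $K_h$ minor.

\begin{thebibliography}{99}
\small

\bibitem{AG} I. Abraham and C. Gavoille, ``Object location using path separators'', \textit{Proc.\ PODC}, 2006.

\bibitem{AST} N. Alon, P. Seymour and R. Thomas, ``A separator theorem for nonplanar graphs'', \textit{J. Amer.\ Math.\ Soc.} 3 (1990).

\bibitem{BLR} P. Biswal, J. R. Lee and S. Rao, ``Eigenvalue bounds, spectral partitioning, and metrical deformations via flows'', \textit{J. ACM} 57 (2010).

\bibitem{Det} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, ``A deterministic almost-linear time algorithm for minimum-cost flow'', \textit{Proc.\ FOCS}, 2023.

\bibitem{CW} B. Chazelle and E. Welzl, ``Quasi-optimal range searching in spaces of finite VC-dimension'', \textit{Discrete Comput.\ Geom.} 4 (1989).

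\bibitem{CKLPPS} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, ``Maximum flow and minimum-cost flow in almost-linear time'', \textit{Proc.\ FOCS}, 2022.

\bibitem{CS} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II'', \textit{Discrete Comput.\ Geom.} 4 (1989).

\bibitem{Feelders} A. Feelders, M. Velikova and H. Daniels, ``Two polynomial algorithms for relabeling non-monotone data'', technical report, Utrecht University, 2006.

\bibitem{Find} M. Find, M. G\"o\"os, M. J\"arvisalo, P. Kaski, M. Koivisto and J. H. Korhonen, ``Separating OR, SUM, and XOR circuits'', \textit{J. Comput.\ System Sci.} 82 (2016).

\bibitem{JS} S. Jukna and I. Sergeev, ``Complexity of linear Boolean operators'', \textit{Found.\ Trends Theor.\ Comput.\ Sci.} 9 (2013).

\bibitem{KZ} A. Karczmarz and D. W. Zheng, ``Subquadratic algorithms in minor-free digraphs: (weighted) distance oracles, decremental reachability, and more'', \textit{Proc.\ SODA}, 2025.

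\bibitem{Kostochka} A. V. Kostochka, ``Lower bound of the Hadwiger number of graphs by their average degree'', \textit{Combinatorica} 4 (1984).

\bibitem{KT} S. Kreutzer and S. Tazari, ``Directed nowhere dense classes of graphs'', \textit{Proc.\ SODA}, 2012.

\bibitem{LW} H. Le and C. Wulff-Nilsen, ``VC set systems in minor-free (di)graphs and applications'', \textit{Proc.\ SODA}, 2024.

\bibitem{Lupanov} O. B. Lupanov, ``On rectifier and switching-and-rectifier schemes'', \textit{Dokl.\ Akad.\ Nauk SSSR} 111 (1956).

\bibitem{Mohring} R. H. M\"ohring, ``Algorithmic aspects of comparability graphs and interval graphs'', in \textit{Graphs and Order}, Reidel, 1985.

\bibitem{Rademaker} M. Rademaker, B. De Baets and H. De Meyer, ``Optimal monotone relabelling of partially non-monotone ordinal data'', \textit{Optim.\ Methods Softw.} 27 (2012).

\bibitem{StoutMulti} Q. F. Stout, ``Isotonic regression for multiple independent variables'', \textit{Algorithmica} 71 (2015).

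\bibitem{Stout} Q. F. Stout, ``$L_p$ isotonic regression algorithms using an $L_0$ approach'', arXiv:2107.00251.

\bibitem{Thomason} A. Thomason, ``An extremal function for contractions of graphs'', \textit{Math.\ Proc.\ Cambridge Philos.\ Soc.} 95 (1984).

\bibitem{Thorup} M. Thorup, ``Compact oracles for reachability and approximate distances in planar digraphs'', \textit{J. ACM} 51 (2004).

\bibitem{Yano} Y. Yano, T. Akiba, Y. Iwata and Y. Yoshida, ``Fast and scalable reachability queries on graphs by pruned labeling with landmarks and paths'', \textit{Proc.\ CIKM}, 2013.

\end{thebibliography}

\end{document}
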